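# The Information Radius of Distributed Resource Allocation for Decode-and-Forward Relay Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many hops channel information must travel before a decode-and-forward (DF) relay network can attain a fraction $1-\varepsilon$ of its optimal sum rate. Links use orthogonal channels with no minimum channel share, each node serves at most $\Delta$ links, and message sizes and local computation are unrestricted. We prove that $O(\log\Delta/(\varepsilon\log\log\Delta))$ hops suffice, whatever the network size, gains and budgets. We prove a matching lower bound for $1/\mathrm{polylog}\,\Delta\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is an absolute constant. For fixed $\Delta$, the worst-case radius is $\Theta(1/\varepsilon)$ with relays and only $\Theta(1/\sqrt\varepsilon)$ without them. The upper bound for DF networks is an existence result. It extends to all nonnegative, continuous, nondecreasing concave utilities of a bounded number of resources, and so improves the known round bounds for fractional matching and column-sparse packing linear programs.

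## I. Introduction

A DF link needs power from a source, power from a relay, and channel resources from a control node. Each of these nodes serves other links too, so the best decision at one node can depend on distant channels. Sun et al. [1] formulated the joint allocation problem. They observed that the DF rate is not strictly concave, which makes local solutions hard to coordinate, and proposed a proximal algorithm based on [2].

Each iteration of that algorithm is local, but every iteration carries information farther. This raises a question that does not depend on the algorithm. *How far must the information travel, and does relaying increase that distance?*

Limited network views have been studied for interference networks [3]. The closest results, however, concern linear programs (LPs). Kuhn, Moscibroda and Wattenhofer [4], [5] approximate packing LPs of size $n$ in $O(\varepsilon^{-1}\log n)$ rounds. For 0–1 programs with at most $\Delta$ nonzeros per row and boundedly many per column, they need $O(\varepsilon^{-4}\log\Delta)$ rounds. They also prove that a constant-factor approximation of fractional matching takes $\Omega(\log\Delta/\log\log\Delta)$ rounds.

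For unweighted matching and fixed $\varepsilon$, that order is attained in [6]. Harris [7] needs $\tilde O(\varepsilon^{-3}\log\Delta)$ rounds for weighted matching with a guarantee in expectation. Both works produce integral matchings, which we do not. Recently, Cohen and Roghani [8] obtained $O(\varepsilon^{-1}\log\Delta)$ rounds for unweighted fractional matching by an extragradient method.

This paper makes three contributions.

- We show that radius $O(d\log\Delta/(\varepsilon\log\log\Delta))$ suffices for nonnegative, continuous, nondecreasing concave rates that use at most $d$ resources each. DF networks have $d=3$. To our knowledge, the bound is new even for unweighted fractional matching. It does not limit local computation.
- We show that DF networks require radius $\Omega(\log\Delta/(\varepsilon\log\log\Delta))$ for $1/\mathrm{polylog}\,\Delta\le\varepsilon\le\varepsilon_0$. In this range the costs of degree and accuracy multiply.
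- Without relays, we give an explicit algorithm of radius $O(\Delta/\sqrt\varepsilon)$, uniformly in the gains and budgets, and show that the exponent of $\varepsilon$ is optimal.

The last two results assume no minimum channel share.

The lower bound borrows two ideas from [5]: hiding useful edges with a few auxiliary vertices, and passing to covers of large girth. The new step is to place such gadgets in series so that their delays add. The upper bound uses classical entropy, martingale and minimax arguments. Its new step is to average posterior allocations over many radii, so that disagreements between nodes largely cancel.

Section II gives the model and the main theorem. Sections III and IV prove the bounds for DF networks, and Section V treats networks without relays. Section VI discusses limitations, and Section VII concludes.

## II. System Model and Problem Formulation

We use the model of [1], with rates in nats. Each data stream has a direct transmission (DT) link and one DF link for each candidate relay. Given powers $P^s,P^r$ and channel share $\theta$, their rates are

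$$R^{DT}=\theta\ln\Big(1+\frac{g^{sd}P^s}{\theta}\Big),\qquad R^{DF}=\frac\theta2\ln\Big(1+\frac{2\min\{g^{sr}P^s,\;g^{sd}P^s+g^{rd}P^r\}}{\theta}\Big).$$

Both are zero at $\theta=0$. Sources and relays have power budgets, and control node $t$ has channel budget $\beta_t$. Links whose rate is identically zero are discarded.

We call the sources, relays and control nodes *owners*, counting a device once for each role. Write $i\ni v$ if link $i$ uses the budget of $v$, and let $z_{iv}$ be the fraction it receives. The problem is

$$\text{(P)}\qquad \mathrm{OPT}=\max_{z\ge0}\sum_iR_i(z_i)\quad\text{s.t.}\quad\sum_{i\ni v}z_{iv}\le1\ \ \forall v.$$

**Definition 1.** A *$(d,\Delta)$-instance* is a finite problem of the form (P) in which each link has between $1$ and $d$ owners, each owner has at most $\Delta$ links, and each $R_i$ is nonnegative, continuous, nondecreasing and concave.

A DF network of degree at most $\Delta$ is a $(3,\Delta)$-instance. In [1] there is also a small floor $\theta\ge\theta_{\min}$, which we set to zero. A feasible positive floor still fits Definition 1: if control node $t$ has $n_t$ links, put $\theta_i=\theta_{\min}+z_{it}(\beta_t-n_t\theta_{\min})$.

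Let $R_i^{\max}=R_i(1,\dots,1)$. The allocation $z\equiv1/\Delta$ is feasible, so concavity gives

$$\sum_iR_i^{\max}\le\Delta\cdot\mathrm{OPT}.\tag{1}$$

The *record* of a link consists of its identifier, the identifiers of its owners, and $R_i$. In a relay network, $R_i$ is specified by the gains and budgets. Two owners are adjacent if they share a link.

**Definition 2.** The *$r$-view* of $v$ consists of its identifier and the records of all links with an owner within distance $r$ of $v$. An *$r$-local rule* maps each $r$-view to a feasible division of that owner's budget.

These rules describe what can be decided in $r$ rounds with unrestricted messages and computation. Randomization does not help, since replacing shares by their means cannot lower the expected sum rate.

Let $r_{DF}(\varepsilon,\Delta)$ be the least $r$ for which one $r$-local rule attains $(1-\varepsilon)\mathrm{OPT}$ on every DF network of degree at most $\Delta$. Define $r_{DT}$ likewise for networks without relays. Throughout,

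$$L=1+2\ln\Delta.$$

**Theorem 1.** *There are absolute constants $c,C,\varepsilon_0>0$ such that, for $\theta_{\min}=0$, $\Delta\ge2$ and $0<\varepsilon\le\varepsilon_0$,*

$$\frac c\varepsilon\Big(1+\frac{L}{\ln(L/\varepsilon)}\Big)\le r_{DF}(\varepsilon,\Delta)\le\frac{C}{\varepsilon}\cdot\frac{L}{\ln L},\tag{2}$$

$$\frac{c}{\sqrt\varepsilon}\le r_{DT}(\varepsilon,\Delta)\le\frac{C\Delta}{\sqrt\varepsilon}.\tag{3}$$

The two sides of (2) have the same order when $\varepsilon\ge L^{-b}$ for any fixed $b$. They also have the same order for all $\varepsilon\le\varepsilon_0$ when $\Delta$ is fixed.

## III. Distributed Resource Allocation

The upper bound in (2) is the case $d=3$ of the following theorem.

**Theorem 2.** *For $d\ge1$, $\Delta\ge2$ and $0<\varepsilon<1$, there is an $r$-local rule with $r=O(dL/(\varepsilon\ln L))$ that attains $(1-\varepsilon)\mathrm{OPT}$ on every $(d,\Delta)$-instance.*

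We first build a rule for a known distribution of instances, and then remove the distribution.

### A. A Rule for a Known Distribution

Let $\pi$ be a distribution on a finite set $\Omega$ of instances. Fix an optimal solution $z^*(\omega)$ for each $\omega\in\Omega$, with link rates $\rho_i(\omega)$. We identify a link with its record, and set $z_i^*=0$ and $\rho_i=0$ when it is absent.

Let $\mathcal F_k(v)$ be the $\sigma$-field generated by the $k$-view of $v$, taken to be empty if $v$ is absent. Let $o(i)$ be the owner of $i$ with the smallest identifier. Fix an integer $K\ge1$.

**Rule $\mathcal B$:**

1. For each link $i$, form the averaged posterior
$$\bar\pi_i=\frac1K\sum_{k=1}^K\pi(\,\cdot\mid\mathcal G_{ik}),\qquad \mathcal G_{ik}=\mathcal F_{2k-1}(o(i)).$$
2. For each $\omega'\in\Omega$, link $i$ submits to each of its owners $v$ a bid of *size* $\bar\pi_i(\omega')z^*_{iv}(\omega')$ and *value* $\bar\pi_i(\omega')\rho_i(\omega')$.
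3. Owner $v$ accepts all bids of size zero. It accepts the others in decreasing order of value per unit size until its budget runs out, splitting the last bid if necessary. Each link receives the total size accepted from it.

If $u$ and $v$ share a link, the $(k+1)$-view of either determines the $k$-view of the other. Hence Rule $\mathcal B$ is $2K$-local. Moreover, put $\mathcal H_k=\mathcal F_{2k-2}(v)$ and condition on the $0$-view of $v$. Then every link $i\ni v$ satisfies

$$\mathcal H_k\subseteq\mathcal G_{ik}\subseteq\mathcal H_{k+1},\qquad 1\le k\le K.\tag{4}$$

### B. Performance Analysis

The links of one owner condition on different information, so their bids may exceed its budget. The next lemma bounds the excess.

**Lemma 1.** *Let $X_i\ge0$ be at most $\Delta$ random variables on a finite probability space, with $\sum_iX_i\le1$. Suppose that (4) holds and $K\ge L/\ln L$. Put*

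$$D=\frac1K\sum_{k=1}^K\sum_i\mathbb E[X_i\mid\mathcal G_{ik}],\qquad p=\mathbb E\sum_iX_i.$$

*Then, for an absolute constant $C_0\ge1$,*

$$\mathbb E(D-1)^+\le\frac{C_0}{K\ln L}\Big(2p\ln\Delta+\frac1\Delta\Big).$$

The proof is in Appendix A.

*Proof of Theorem 2.* Take $K=\lceil C_0dL/(\varepsilon\ln L)\rceil$. Let $\lambda_{iv}(\omega')$ be the accepted fraction of a bid, and put $\lambda_i=\min_v\lambda_{iv}$. Since $R_i$ is nondecreasing, concave and nonnegative,

$$R_i(z_i)\ge R_i\Big(\sum_{\omega'}\bar\pi_i\lambda_iz_i^*\Big)\ge\sum_{\omega'}\bar\pi_i\lambda_i\rho_i.$$

Let $\mathrm{Rej}_v$ be the total value rejected by $v$. We have $1-\lambda_i\le\sum_v(1-\lambda_{iv})$ and $\mathbb E\sum_{\omega'}\bar\pi_i\rho_i=\mathbb E\rho_i$. Therefore

$$\mathbb E\sum_iR_i(z_i)\ge\mathbb E\,\mathrm{OPT}-\sum_v\mathbb E\,\mathrm{Rej}_v.\tag{5}$$

Condition on the $0$-view of $v$. For $y>0$, let $D(y)$ be the total size of its bids whose value per unit size exceeds $y$. By Step 3, the rejected part of these bids has size $(D(y)-1)^+$. Thus

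$$\mathrm{Rej}_v=\int_0^\infty(D(y)-1)^+\,dy.$$

Now $D(y)$ is the variable of Lemma 1 for $X_i=z_{iv}^*\mathbf 1\{\rho_i>yz_{iv}^*\}$. Since $X_i\le R_i^{\max}/y$, the integrand vanishes for $y\ge\sum_{i\ni v}R_i^{\max}$. Also $\int_0^\infty X_i\,dy\le\rho_i$. Integrating Lemma 1 and then averaging over the $0$-view gives

$$\mathbb E\,\mathrm{Rej}_v\le\frac{C_0}{K\ln L}\,\mathbb E\sum_{i\ni v}\Big(2\rho_i\ln\Delta+\frac{R_i^{\max}}\Delta\Big).$$

Each link has at most $d$ owners. By (1), the loss in (5) is therefore at most

$$\frac{C_0dL}{K\ln L}\,\mathbb E\,\mathrm{OPT}\le\varepsilon\,\mathbb E\,\mathrm{OPT}.$$

It remains to remove $\pi$. The $2K$-local rules form a product of simplices, one for each view. This set is convex, and it is compact by Tychonoff's theorem. For an instance $\omega$, let $f_\omega$ be the sum rate of a rule minus $(1-\varepsilon)\mathrm{OPT}(\omega)$. It is a continuous concave function of finitely many coordinates. For finite $\Omega$, the minimax theorem gives

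$$\max_{\text{rules}}\min_{\omega\in\Omega}f_\omega=\min_\pi\max_{\text{rules}}\mathbb E_\pi f_\omega\ge0.$$

So the closed sets $\{f_\omega\ge0\}$ have the finite intersection property, and some rule belongs to all of them. ∎

**Corollary 1.** *Consider a bounded packing LP $\max\{c^Tx:Ax\le b,\ x\ge0\}$ with nonnegative data, at most $\Delta$ nonzeros per row and at most $d$ per column. With unrestricted messages and computation, a $(1-\varepsilon)$-approximation takes $O(dL/(\varepsilon\ln L))$ rounds, independently of the size and the coefficients.*

*Proof.* Let the rows be owners. Set $x_i=\min_{v:A_{vi}>0}z_{iv}b_v/A_{vi}$ and $R_i=c_ix_i$. ∎

## IV. Lower Bound for DF Relay Networks

### A. Networks Built from Graphs

Take a bipartite graph between $n_s$ sources and some relays, all with unit power. Give each source its own control node with $\beta=1$. Each edge is a stream with its own destination and one candidate relay, with $g^{sd}=0$ and $g^{sr}=g^{rd}=1/2$.

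The numbers $x_e=\min\{P^s_e,P^r_e\}$ form a fractional matching. By concavity, a source whose edges carry a total of $X\le1$ has sum rate at most $\frac12\ln(1+X)\le\frac12\ln2-\frac14(1-X)$. Hence

$$\sum_eR_e\le\frac{n_s\ln2}2-\frac14\Big(n_s-\sum_ex_e\Big).\tag{6}$$

Conversely, any matching yields rate $\frac12\ln2$ per edge.

Fix an $r$-local rule and assign identifiers uniformly at random. Edges with isomorphic neighborhoods of depth $r+1$, respecting roles, then receive identically distributed shares. Any lower bound on the expected loss holds for some assignment of identifiers.

The standard path example gives the first term in (2). Put $j=r+2$ and take the path $s_1,t_1,s_2,t_2,\dots,s_{2j},t_{2j}$, with sources $s_k$ and relays $t_k$. The view of $s_j$ is symmetric, so its expected power toward $t_j$ is at most $1/2$. Therefore

$$\mathbb E[\text{source power on the edges at }t_j,\dots,t_{2j}]\le j+\tfrac12.\tag{7}$$

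It follows that $\mathbb E\sum_ex_e\le2j-\frac12$. By (6), the expected loss is at least $1/8$, while $\mathrm{OPT}=j\ln2$. Thus $r_{DF}\ge1/(8\varepsilon)-2$.

### B. A Chain of Delay Gadgets

Information crosses each stage of a path in two rounds. We now build a chain in which crossing a stage takes $2m+2$ rounds.

Fix integers $\ell\ge2$ and $m\ge1$, and put $q=20\ell m$ and $N=q+m$. For $1\le t\le\ell$, stage $t$ consists of

- a set $A_t$ of $q$ vertices,
- a set $B_t$ of $N$ vertices,
- auxiliary vertices $u_{t1},\dots,u_{tm}$ and $w_{t1},\dots,w_{tm}$.

There are $n=\ell(2q+3m)\le43\ell^2m$ vertices in all. Let $\Pi_t$ be the union of the stages after $t$. Let $S_t=A_t\cup\{u_{t1},\dots,u_{tm}\}$, so that $|S_t|=N$. For a given $t$ and $0\le j\le m$, write

$$U_j=A_t\cup\{u_{t1},\dots,u_{tj}\},\qquad V_j=B_t\cup\Pi_t\cup\{w_{t1},\dots,w_{tj}\}.$$

*Gadget $t$* is a bipartite multigraph. Start with left side $U_0$, right side $V_0$, and one edge for each pair in $A_t\times B_t$. Insert $u_{t1},w_{t1},\dots,u_{tm},w_{tm}$ in this order, the $u$'s on the left and the $w$'s on the right. Join each new vertex to every vertex already on the opposite side, using just enough parallel edges to raise the latter's degree in this gadget to the current maximum on its side.

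Each insertion equalizes the degrees on the opposite side, and later insertions treat vertices of equal degree alike. This gives three properties.

- **(G1)** For $1\le j\le m$, the vertices of $V_{j-1}$ agree in their number of edges to $U_j$, and to each $u_{ti}$ with $i>j$.
- **(G2)** For $0\le j\le m$, the vertices of $U_j$ agree in their number of edges to $V_j$, and to each $w_{ti}$ with $i>j$.
- **(G3)** The vertices of $\Pi_t$ agree in their number of edges to each vertex of $S_t$, and have none to $A_t$.

An insertion multiplies the maximum degree by at most $n$, so each gadget has degree at most $n^{2m+1}$. Take the union of all gadgets and multiply every multiplicity by $N$. Put

$$\Delta_0=Nn^{2m+2}\le(43\ell^2m)^{5m}.$$

Since $N\ell\le n$, every degree is now at most $\Delta_0/N$.

By (G2) and (G3), the vertices of $S_t$ have a common degree $\gamma_t$, which is a multiple of $N$. For $t\ge2$, the vertices of $B_{t-1}$ have degree at most $\gamma_t$. Indeed, by (G1) they have the same degree as those of $S_t$ in gadgets $1,\dots,t-1$, and they belong to no other gadget.

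For $t\ge2$, join each pair in $B_{t-1}\times S_t$ by $(\Delta_0-\gamma_t)/N$ edges. Finally, raise the degrees of all $w_{tj}$ and all vertices of the sets $B_t$ to $\Delta_0$ by adding loops, each counted once. Call the result $H$. Every vertex outside $S_1$ has degree $\Delta_0$, and every vertex of $B_\ell$ has at least $\Delta_0/2$ loops.

**Lemma 2.** *Let $J=(\ell-1)(2m+2)$. There are successively finer partitions $\mathcal P_0,\dots,\mathcal P_J$ of the vertices of $H$ such that stage $\ell$ is a cell of $\mathcal P_J$, and any two vertices in one cell of $\mathcal P_{k+1}$ have equally many edges into each cell of $\mathcal P_k$.*

The proof is in Appendix B.

### C. Throughput Loss

**Theorem 3.** *For $\ell\ge2$ and $m\ge1$, there is a DF network with $\theta_{\min}=0$ and degree at most $(43\ell^2m)^{5m}$ on which every $\ell m$-local rule loses at least $\mathrm{OPT}/(8\ell)$ for some assignment of identifiers.*

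*Proof.* Put $r=\ell m$, so that $r+1\le J$. Make a source copy and a relay copy of each vertex of $H$. Join source $x$ to relay $y$ with the multiplicity of $xy$ in $H$, including the case $x=y$.

Take a finite $h$-fold cover of this bipartite multigraph with girth greater than $2r+4$. To obtain one, assign a free generator to each edge and lift over a finite quotient of the free group in which no nonempty reduced word of length at most $2r+4$ is trivial. Such a quotient exists because free groups are residually finite. Build the network of Section IV-A on this cover. It has $hn$ sources.

We claim that all edges with both ends over stage $\ell$ have isomorphic neighborhoods of depth $r+1$. These neighborhoods are trees. Match source end to source end and relay end to relay end. Then proceed outward, keeping matched vertices at depth $k$ over a common cell of $\mathcal P_{J-k}$. Their already matched neighbors lie over a common cell of $\mathcal P_{J-k-1}$, so Lemma 2 lets us match their remaining neighbors within cells of $\mathcal P_{J-k-1}$. This proves the claim.

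All these edges therefore have the same $\mathbb Ex_e$. A source over $B_\ell$ has at least $\Delta_0/2$ of them, so $\mathbb Ex_e\le2/\Delta_0$.

Give weight $0$ to vertices over the sets $A_t$, weight $1/2$ to those over $B_\ell$, and weight $1$ to the rest. The total weight is $h(2\ell q+6\ell m-N)$. The end weights of every edge sum to at least $1$, except on edges between $A_\ell$ and $B_\ell$, where they sum to $1/2$. There are at most $2hq\Delta_0/N\le2h\Delta_0$ such edges. Since $x$ is a fractional matching,

$$\frac1h\,\mathbb E\sum_ex_e\le2\ell q+6\ell m-N+2\le n-q+5\ell m.$$

On the other hand, matching each $A_t$ into $B_t$ in both orientations lifts to a matching of size $2h\ell q=h(n-3\ell m)$. By (6), the expected loss is at least

$$h\Big(\frac{q-5\ell m}4-\frac{3\ell m\ln2}2\Big)\ge\frac{hq}8.$$

Finally, $\mathrm{OPT}\le\frac12hn\ln2\le h\ell q$. ∎

To complete (2), choose

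$$\ell=\Big\lfloor\frac1{9\varepsilon}\Big\rfloor,\qquad m=\Big\lfloor\frac{\ln\Delta}{5\ln(43\ell^2L)}\Big\rfloor.$$

If $m\ge1$, the degree in Theorem 3 is at most $\Delta$, because $m\le L$. Hence $r_{DF}>\ell m=\Omega\big(L/(\varepsilon\ln(L/\varepsilon))\big)$. If $m=0$, then $L/\ln(L/\varepsilon)=O(1)$ and the path bound suffices.

## V. Networks Without Relays

Let $\xi_i$ be the fraction of source power given to DT link $i$, and let $a_i$ be its gain times that source's budget. For control node $t$, put

$$Y_t=\sum_{i\ni t}a_i\xi_i,\qquad W_t=\beta_t+Y_t.$$

By concavity, the best channel shares are proportional to $a_i\xi_i$. They can be set locally, and they give sum rate

$$\Phi(\xi)=\sum_t\beta_t\ln(W_t/\beta_t).$$

The remaining feasible set $\mathcal X$ is a product of simplices, one per source. The curvature of $\Phi$ is not bounded uniformly in the gains, so we restart an accelerated gradient method with a locally chosen norm.

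**Lemma 3.** *Let $0<\eta\le1$. From any $\xi^0\in\mathcal X$ with $\Phi(\xi^0)\ge(1-\eta)\mathrm{OPT}$, the owners can compute in $O(\Delta/\sqrt\eta)$ rounds a point of $\mathcal X$ with value at least $(1-3\eta/4)\mathrm{OPT}$.*

The proof is in Appendix C. Start from $\xi^0=0$ and apply the lemma with $\eta=1,\frac34,(\frac34)^2,\dots$ until the error is at most $\varepsilon$. The round counts form a geometric series with sum $O(\Delta/\sqrt\varepsilon)$. This is the upper bound in (3).

For the lower bound, use the path of Section IV-A, now with the $t_k$ as control nodes. Let all gains and budgets be $1$. On $[0,2]$,

$$\ln(1+Y)\le\ln2+\frac{Y-1}2-\frac{(Y-1)^2}{18}.$$

Since $\sum_tY_t\le2j$, we have $\mathrm{OPT}=2j\ln2$, and the loss is at least $\frac1{18}\sum_t(Y_t-1)^2$. By (7), the last $j+1$ control nodes have total expected deficit at least $1/2$. By Cauchy–Schwarz, the expected loss is at least $1/(72(j+1))$. The relative loss is therefore $\Omega((r+2)^{-2})$. This completes the proof of Theorem 1. ∎

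## VI. Discussions

The proofs suggest why the exponents of $\varepsilon$ differ. Without relays, misplaced power can be spread over many control nodes at a second-order cost. The minimum in the DF rate ties two budgets together, so an imbalance between them has a first-order cost however it is spread.

Three limitations remain. First, the rule of Theorem 2 comes from compactness. For any finite family of networks it solves a finite convex program, but we give no efficient implementation. Second, the networks of Theorem 3 have blocked direct paths and large girth, and we do not claim that they arise from a planar path-loss model. Third, outside the matching ranges stated after Theorem 1, the bounds in (2) can differ by a factor of order $\min\{L,\ln(1/\varepsilon)\}/\ln L$.

## VII. Conclusion

We have bounded how far information must travel for near-optimal allocation in the model of [1], with no channel floor and with unrestricted messages and computation. The radius is $\Theta(\log\Delta/(\varepsilon\log\log\Delta))$ for $1/\mathrm{polylog}\,\Delta\le\varepsilon\le\varepsilon_0$. At fixed degree, DF relaying raises the worst-case radius from $\Theta(\varepsilon^{-1/2})$ to $\Theta(\varepsilon^{-1})$, and no choice of algorithm avoids this increase.

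## Appendix

### A. Proof of Lemma 1

Put $a_{ik}=\mathbb E[X_i\mid\mathcal G_{ik}]$, $b_{ik}=\mathbb E[X_i\mid\mathcal H_k]$ and $p_i=\mathbb EX_i$. Note that $\sum_ib_{ik}\le1$. Define

$$\kappa_{ik}=a_{ik}\ln\frac{a_{ik}}{b_{ik}}-a_{ik}+b_{ik}\ge0.$$

If $b_{ik}=0$, then $a_{ik}=0$ almost surely, and we set $\kappa_{ik}=0$.

*Total information.* Let $\varphi(x)=x\ln x$. By (4), $\mathbb E\kappa_{ik}=\mathbb E\varphi(a_{ik})-\mathbb E\varphi(b_{ik})$. Jensen's inequality gives $\mathbb E\varphi(a_{ik})\le\mathbb E\varphi(b_{i,k+1})$ and $\mathbb E\varphi(b_{i1})\ge\varphi(p_i)$. Since $\varphi\le0$ on $[0,1]$, telescoping yields

$$\sum_k\mathbb E\kappa_{ik}\le p_i\ln\frac1{p_i}\le2p_i\ln\Delta+\Delta^{-2}.$$

Hence

$$\sum_{i,k}\mathbb E\kappa_{ik}\le I:=2p\ln\Delta+\frac1\Delta.\tag{8}$$

*Large and small increments.* Put $\Gamma=\sqrt L>1$. The function $x\ln x-x+1$ has slope at least $\ln\Gamma$ on $[\Gamma,\infty)$ and second derivative at least $1/\Gamma$ on $(0,\Gamma]$. Therefore

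$$(a_{ik}-\Gamma b_{ik})^+\le\frac{\kappa_{ik}}{\ln\Gamma},\qquad\big(\min\{a_{ik},\Gamma b_{ik}\}-b_{ik}\big)^2\le2\Gamma b_{ik}\kappa_{ik}.\tag{9}$$

Let $s_k=\sum_i(\min\{a_{ik},\Gamma b_{ik}\}-b_{ik})$. It is $\mathcal H_{k+1}$-measurable, and $\mathbb E[s_k\mid\mathcal H_k]\le0$. By (9) and Cauchy–Schwarz, $s_k^2\le2\Gamma\sum_i\kappa_{ik}$. Put

$$T=\frac1K\sum_k\big(s_k-\mathbb E[s_k\mid\mathcal H_k]\big).$$

Its summands are martingale differences and hence orthogonal. By (8), $\mathbb ET^2\le2\Gamma I/K^2$.

*The excess.* Let $Z=K^{-1}\sum_{i,k}b_{ik}$. Then $0\le Z\le1$, $\mathbb EZ=p$, and

$$D\le Z+T+\frac1K\sum_{i,k}(a_{ik}-\Gamma b_{ik})^+.$$

Moreover,

$$Z+|T|-1=Z|T|+(1-Z)(|T|-1)\le Z|T|+T^2/4.$$

Using (8), (9) and $\mathbb EZ^2\le p\le I/(L-1)$, we obtain

$$\mathbb E(D-1)^+\le\frac IK\left(\frac2{\ln L}+\sqrt{\frac{2\sqrt L}{L-1}}+\frac{\sqrt L}{2K}\right).$$

For $L\ge2$ and $K\ge L/\ln L$, each term in parentheses is $O(1/\ln L)$. ∎

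### B. Proof of Lemma 2

Let $\mathcal P_0$ have a single cell. For $t=1,\dots,\ell-1$, split off the following sets, one per step:

$$S_t,\ \{w_{tm}\},\ \{u_{tm}\},\ \dots,\ \{w_{t1}\},\ \{u_{t1}\},\ B_t.$$

This takes $J$ steps and leaves stage $\ell$ as a cell. Call the cell containing stage $\ell$ the *main cell*. Consider a step from $\mathcal P_k$ to $\mathcal P_{k+1}$ that belongs to stage $t$. There are three kinds of cell in $\mathcal P_{k+1}$.

**Case 1: a singleton, a set $A_{t'}$, or a set $B_{t'}$.** Every permutation of this cell is an automorphism of $H$ that preserves the cells of $\mathcal P_k$. The required equalities follow.

**Case 2: $U_j$ with $j\ge1$.** The set just split off is $w_{tj}$, or $u_{t,j+1}$ if $j<m$, or $S_t$ if $j=m$. In each case, $\mathcal P_k$ divides $V_m$ into $V_j$ and the singletons $w_{ti}$ with $i>j$. Property (G2) gives equal counts into these sets. The vertices of $S_t$ have no edges within $S_t$. By (G3) and the uniform joining to $B_{t-1}$, they have identical multiplicities to each vertex of an earlier stage. This accounts for all their edges.

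**Case 3: the main cell.** By (G3), its vertices have identical multiplicities to each vertex of a stage before $t$. They have no edges to any $w_{ti}$ already split off. For the cells of $\mathcal P_k$ inside $S_t$, there are three possibilities.

- If $S_t$ was just split off, there are no such cells.
- If $w_{tj}$ or $u_{tj}$ was just split off, they are $U_j$ and the singletons $u_{ti}$ with $i>j$. The new main cell is $V_{j-1}$, so (G1) applies.
- If $B_t$ was just split off, the new main cell is $\Pi_t$, so (G3) applies.

The counts thus agree for every cell of $\mathcal P_k$ other than its main cell. They agree for that cell too, because all the vertices concerned have degree $\Delta_0$. ∎

### C. Proof of Lemma 3

Let $\xi^*$ be optimal, and put $\xi_i=(1-\eta/8)\xi_i^0+\eta/(8\Delta)$. Write $Y_t,W_t$ for the values at $\xi$, and $Y_t^*,W_t^*$ for those at $\xi^*$. Then $\xi\in\mathcal X$ and

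$$\mathrm{OPT}-\Phi(\xi)\le\frac{9\eta}8\mathrm{OPT},\qquad\frac{W_t^*}{W_t}\le\frac{8\Delta}\eta.\tag{10}$$

On $\mathcal X'=\{x\in\mathcal X:x\ge\xi/2\}$ we have $W_t(x)\ge W_t/2$. By Cauchy–Schwarz,

$$-h^T\nabla^2\Phi(x)h\le\|h\|^2:=4\Delta\sum_t\sum_{i\ni t}\frac{\beta_ta_i^2h_i^2}{W_t^2}.\tag{11}$$

*The iteration.* We use Nesterov's acceleration in the form of [9]. Let $x_0=w_0=\xi$ and $\tau_0=1$. Define $\tau_{k+1}>0$ by $(1-\tau_{k+1})/\tau_{k+1}^2=1/\tau_k^2$, so that $\tau_k\le2/(k+2)$. Iterate

$$y_k=(1-\tau_k)x_k+\tau_kw_k,$$

$$w_{k+1}=\arg\max_{w\in\mathcal X'}\Big\{\nabla\Phi(y_k)^Tw-\frac{\tau_k}2\|w-w_k\|^2\Big\},$$

$$x_{k+1}=(1-\tau_k)x_k+\tau_kw_{k+1}.$$

The maximization separates over sources, so each step takes two rounds.

For $\zeta\in\mathcal X'$, put $e_k=\Phi(\zeta)-\Phi(x_k)$. Inequality (11), the optimality of $w_{k+1}$ and concavity give

$$e_{k+1}\le(1-\tau_k)e_k+\frac{\tau_k^2}2\big(\|\zeta-w_k\|^2-\|\zeta-w_{k+1}\|^2\big).$$

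Dividing by $\tau_k^2$ and summing yields, for $k\ge1$,

$$e_k\le\frac{2\|\zeta-\xi\|^2}{(k+1)^2}.\tag{12}$$

*The comparison point.* Put $\sigma_t=\min\{1,2\sqrt{W_t/W_t^*}\}$, and set $\zeta_i=(\xi_i+\sigma_t\xi_i^*)/2$ for $i\ni t$. Then $\zeta\in\mathcal X'$ and

$$W_t(\zeta)\ge\frac{W_t+\sigma_tW_t^*}2\ge\sqrt{W_tW_t^*}.$$

Hence $\Phi(\zeta)\ge\frac12(\Phi(\xi)+\mathrm{OPT})\ge(1-9\eta/16)\mathrm{OPT}$. Also,

$$\|\zeta-\xi\|^2\le\Delta\sum_t\beta_t\left[\Big(\frac{Y_t}{W_t}\Big)^2+4\frac{W_t^*}{W_t}\Big(\frac{Y_t^*}{W_t^*}\Big)^2\right].$$

Since $(Y/W)^2\le Y/W\le\ln(W/\beta)$, the first terms contribute at most $\mathrm{OPT}$ to the sum. The second terms with $W_t^*\le e^2W_t$ contribute at most $4e^2\mathrm{OPT}$.

For the remaining terms, put $q_t=W_t/W_t^*$. Optimality of $\xi^*$ gives $\sum_t\beta_t(q_t-1)\le0$, so

$$\mathrm{OPT}-\Phi(\xi)\ge\sum_t\beta_t(q_t-1-\ln q_t)\ge\sum_{t:\,q_t<e^{-2}}\beta_t.$$

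By (10), these terms contribute at most $4(8\Delta/\eta)(9\eta/8)\mathrm{OPT}=36\Delta\,\mathrm{OPT}$. Altogether, $\|\zeta-\xi\|^2\le67\Delta^2\mathrm{OPT}$.

With $k=\lceil27\Delta/\sqrt\eta\rceil$, inequality (12) gives $e_k\le\frac3{16}\eta\,\mathrm{OPT}$. Therefore $\Phi(x_k)\ge(1-3\eta/4)\mathrm{OPT}$. ∎
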